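\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{\bf A Short Proof That Online PROP$k$ Is Inapproximable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main impossibility theorem of Neoh and Teh for online fair
division: against an adaptive adversary, no algorithm achieves a positive
approximation to proportionality up to $k$ goods (PROP$k$). Their theorem
allows the algorithm to know the number of goods, confines values to $[0,1]$,
and lets at most two agents value each good.

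We prove the whole statement, for deterministic and randomized algorithms, in
less than a page. The adversary has one integer parameter $K$, and every
nonzero value it presents is an explicit power of $K$ or of $2$. It leaves some
agent valuing her own bundle, and also every single good, at no more than a
$1/K$ fraction of her total. The construction adapts a pattern from lower
bounds for online chores. Its analysis consists of two short cases and needs no
reduction, potential function, extremal choice, or compactness argument.
\end{abstract}

\section{Introduction}

In online fair division, indivisible goods appear one after another, and each
must be handed to an agent before the next is seen. The standard example is a
food bank that passes on donations as they come in~\cite{AAGW15}. A modest goal
in this setting is \emph{proportionality up to one good} (PROP1)~\cite{CFS17}:
each of the $n$ agents should be within one good of a $1/n$ fraction of her
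value for everything. The goal can be weakened further by allowing $k$ extra
goods and asking for only an $\alpha$ fraction of the proportional share. This
gives $\alpha$-PROP$k$.

Exact PROP1 cannot be guaranteed online~\cite{BKPP18,NPT26}. Choo et
al.~\cite{CFK26} showed that three greedy rules fail even to approximate it,
and left the case of general algorithms open. Neoh and
Teh~\cite[Theorem~3.1]{NT26} settled the matter by ruling out $\alpha$-PROP$k$
for every $\alpha>0$ and every $k$. Du and Sun~\cite[Theorem~3.6]{DS26}
independently obtained a quantitative impossibility for PROP1.

Both proofs measure each agent's distance from a violation in units of the best
good she has missed. This unit changes as the allocation develops, and the
adversary has to steer the resulting pair of ratios. It is natural to ask:
\begin{quote}
Is there a hard instance that can be written down outright and verified by
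looking only at the final allocation?
\end{quote}
This note gives one.

\subsection{Our Contributions}

\paragraph{1. A direct proof of the full theorem (Section~\ref{sec:proof}).}
The adversary follows one rule. If a good worth $(x,y)$ to agents $1$ and $2$
goes to agent $1$, the next good is worth $(Kx,y)$. If it goes to anyone else,
$x$ returns to its initial value and $y$ doubles. Giving agent $1$ a run of $K$
goods is then unfair to agent $2$, and never doing so is eventually unfair to
agent $1$.

The agent who is treated unfairly finds every individual good small, so all $k$
are handled together. The rule asks only whether agent $1$ was the recipient,
so all $n$ are handled together. The number of goods and the bound on values
are part of the construction. No earlier result is used.

\paragraph{2. Two consequences of the explicit values
(Section~\ref{sec:consequences}).}
The same instance recovers the bound of Du and Sun on the PROP1 factor
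attainable with $m$ goods. It also shows that the impossibility persists when
the algorithm is told the maximum item value of every agent but one.

\subsection{Related Work}

\paragraph{Earlier proofs for goods.}
Neoh and Teh~\cite[Section~3]{NT26} reduce PROP$k$ to PROP1 and $n$ agents to
two. They derive a three-case update formula for a normalized slack, and
alternate between a procedure that resets one agent's slack and a procedure
that lowers the other's. The second procedure presents geometrically increasing
values until agent $1$ misses a good, as our rounds do. A closing phase forces
the violation, and K\"onig's lemma supplies a horizon and a bound on the values.

Du and Sun~\cite{DS26} treat deterministic algorithms, with $k=1$ and an
unknown horizon. They also follow a normalized score for each agent. Among all
finite continuations consistent with the algorithm, they choose one that nearly
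maximizes agent $1$'s score minus a penalty for length. From there the
algorithm is forced to give agent $1$ a run of goods that are large for agent
$2$. Such a run is also our first case, but we do not have to force it, and so
we need no scores.

Chen~\cite{Che26} proves lower bounds for a different problem, in which the
algorithm receives unreliable predictions of total values and must do well when
they are accurate. One construction there resembles ours: it has rounds that
open with geometrically increasing values for one agent, and a scale that grows
geometrically between rounds.

\paragraph{Lower bounds for chores.}
The closest antecedent of our adversary is the two-agent step in the online
maximin share lower bounds of Seddighin and Seddighin~\cite{SS25} and Song et
al.~\cite{STWZ25}, which Neoh and Teh~\cite[Lemma~B.2]{NT26} extend to PROP$k$
for chores. There, one agent's costs rise geometrically and restart whenever
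she takes a chore. At each restart the other agent's costs are rescaled to make
her past negligible. The restart-and-rescale idea is due to those works.

Our observation is that this idea already settles the problem for goods, which
\cite{NT26} treats by a separate and longer argument. With two agents,
exchanging the bundles turns an agent who bears nearly all of her cost into one
who misses nearly all of her value. For goods the construction also becomes
simpler. It needs no induction on the number of agents. Moreover, plain
doubling can replace the rescaling, because agent $2$ receives at most one good
per round and only her own bundle has to be outweighed.

\section{Preliminaries}

There are $n\ge2$ agents and a set $G$ of $m$ goods, and $m$ is called the
\emph{horizon}. Agent $i$ values good $g$ at $v_i(g)\ge0$ and a set
$S\subseteq G$ at $v_i(S)=\sum_{g\in S}v_i(g)$. An \emph{allocation} is a
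partition $(A_1,\dots,A_n)$ of $G$, in which $A_i$ is the possibly empty bundle
of agent $i$.

\begin{definition}[$\alpha$-PROP$k$]
Let $\alpha\in(0,1]$ and let $k$ be a positive integer. An allocation is
\emph{$\alpha$-PROP$k$} if each agent $i$ has a set
$S\subseteq G\setminus A_i$ of at most $k$ goods with
$v_i(A_i\cup S)\ge\alpha\,v_i(G)/n$.
\end{definition}

\paragraph{Online algorithms and adversaries.}
An online algorithm learns all agents' values for a good when it arrives, and
must then choose its recipient once and for all. An \emph{adaptive adversary}
may base the values of each good on the recipients of the earlier ones. Only
the allocation of all $m$ goods is required to be fair.

\section{Inapproximability of \texorpdfstring{PROP$k$}{PROPk} by an Explicit
Adversary}
\label{sec:proof}

The following statement is Theorem~3.1 of~\cite{NT26} together with its
extension to randomized algorithms.

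\begin{theorem}[Neoh and Teh]
\label{thm:main}
Let $n\ge2$, $k\ge1$, and $\alpha\in(0,1]$. An adaptive adversary can force any
online algorithm to end with an allocation that is not $\alpha$-PROP$k$, with
probability one if the algorithm is randomized. It can do so while
\begin{enumerate}[(i)]
    \item announcing the horizon at the start;
    \item using only values in $[0,1]$; and
    \item giving each good a positive value for at most two agents.
\end{enumerate}
\end{theorem}

We first construct the adversary for an arbitrary parameter $K$. The theorem
then follows by taking $K$ large.

\begin{lemma}
\label{lem:adversary}
Let $K\ge2$ and $m\ge K^{K+1}$ be integers. There is an adaptive adversary that
presents exactly $m$ goods, with values in $[0,1]$ for agents $1$ and $2$ and
value zero for all others, such that the following holds. Whoever receives the
goods, some agent $i\in\{1,2\}$ ends with $v_i(G)>0$,
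\begin{equation}
\label{eq:small}
    v_i(A_i)\le\frac{v_i(G)}{K},
    \qquad\text{and}\qquad
    v_i(g)\le\frac{v_i(G)}{K}\quad\text{for all }g\in G.
\end{equation}
\end{lemma}

\begin{proof}
Let $R:=K^K$. In round $r=1,\dots,R$, the adversary presents goods
$g_{r,1},\dots,g_{r,K}$ in this order, where
\[
    v_1(g_{r,j}):=K^{j-K}
    \qquad\text{and}\qquad
    v_2(g_{r,j}):=2^{r-R},
\]
but it ends the round as soon as a good goes to someone other than agent $1$.
If agent $1$ receives all $K$ goods of a round, no further round is played. The
rounds use at most $KR\le m$ goods, and the rest of the $m$ goods are worth
zero to everyone.

\emph{Case 1: agent $1$ receives all $K$ goods of some round $r$.}
Agent $2$ receives nothing in this round and at most one good in each earlier
round, so
\[
    v_2(A_2)\le\sum_{s=1}^{r-1}2^{s-R}<2^{r-R}.
\]
Round $r$ is the last one, so no good is worth more than $2^{r-R}$ to her. That
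round alone gives $v_2(G)\ge K\cdot2^{r-R}$. Hence \eqref{eq:small} holds for
$i=2$.

\emph{Case 2: all $R$ rounds end with a good that agent $1$ does not receive.}
Whenever agent $1$ receives $g_{r,j}$, its successor $g_{r,j+1}$ is also
presented, and she values it $K$ times as much. Distinct goods have distinct
successors, so
\[
    K\,v_1(A_1)\le v_1(G).
\]
No good is worth more than $1$ to her, and the first goods of the rounds alone
give $v_1(G)\ge R\cdot K^{1-K}=K$. Hence \eqref{eq:small} holds for $i=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose an integer $K>(k+1)n/\alpha$, announce any horizon $m\ge K^{K+1}$, and
run the adversary of Lemma~\ref{lem:adversary}. It satisfies (i)--(iii). For
the agent $i$ given by the lemma and any set $S$ of at most $k$ goods,
\[
    v_i(A_i\cup S)\le\frac{k+1}{K}\,v_i(G)<\alpha\,\frac{v_i(G)}{n}.
\]
So the allocation is not $\alpha$-PROP$k$. This is true for every sequence of
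recipients, and therefore for every outcome of the algorithm's random choices.
\end{proof}

\section{Consequences of the Construction}
\label{sec:consequences}

\paragraph{Dependence on the number of goods.}
Du and Sun~\cite[Theorem~3.6]{DS26} bound the attainable PROP1 factor by
$4n\log\log m/\log m$ for large $m$. Our horizon gives a bound of the same
order. Logarithms below are natural.

\begin{corollary}
For all sufficiently large $m$, the conclusion of Theorem~\ref{thm:main} holds
with horizon $m$ whenever $\alpha>(k+1)n\log\log m/\log m$.
\end{corollary}

\begin{proof}
Put $L:=\log m$ and $K:=\lceil L/\log L\rceil$, so that $K>(k+1)n/\alpha$. For
large $L$ we have $K\le L/e$ and $2\log L\le L/\log L$. Thus
\[
    (K+1)\log K\le\Bigl(\frac{L}{\log L}+2\Bigr)(\log L-1)\le L.
\]
That is, $m\ge K^{K+1}$, as the proof of Theorem~\ref{thm:main} requires.
\end{proof}

\paragraph{Predictions for all agents but one.}
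An algorithm that is told the maximum item value $\max_{g\in G}v_i(g)$ of every
agent can guarantee $19/30$-PROP1~\cite[Theorem~4.1]{NT26}. If one of these $n$
numbers is withheld, no positive factor remains.

\begin{corollary}
Theorem~\ref{thm:main} still holds if the algorithm is told $\max_{g\in G}
v_i(g)$ in advance for every agent $i\ne2$.
\end{corollary}

\begin{proof}
Take an integer $K>(k+2)n/\alpha$ and announce the horizon $K^{K+1}+1$. Present
the $K^{K+1}$ goods of Lemma~\ref{lem:adversary}, and call this set $G'$.
Finish with one good worth $1$ to agent $1$ and zero to everyone else. The
maximum item value is then always $1$ for agent $1$ and $0$ for agents
$3,\dots,n$, so these numbers can be announced.

Let $i$ be the agent found in the proof of the lemma. She values the last good
at no more than $v_i(G')/K$: it is worthless to her in Case~1, and
$v_1(G')\ge K$ in Case~2. Her bundle together with any $k$ goods is therefore
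worth at most $(k+2)v_i(G')/K<\alpha\,v_i(G)/n$.
\end{proof}

\section{Conclusion}

Two geometric sequences are enough to rule out every positive approximation to
PROP$k$ online. The impossibilities for envy-based and share-based notions
in~\cite[Appendix~A]{NT26} rely on Theorem~\ref{thm:main} only through its
statement, so they can rest on the present proof as well. We have not revisited
the other results of that paper, on chores, on algorithms with predictions, and
on random allocation.

One question that the proof leaves unanswered is how many goods
Lemma~\ref{lem:adversary} really needs. For fixed $n$, the
$\Omega(1/\log(nm))$-PROP1 algorithm of Du and Sun~\cite{DS26} shows that
$2^{\Omega(K)}$ goods are necessary, whereas we use $K^{K+1}$. Are $2^{O(K)}$
enough?

\end{document}
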